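# Exact Selection Boundaries for Voting with Multiple Loss Functions, and the Efficiency of Unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection by voting fits a sparse linear model with several loss functions and retains the predictors supported by enough of the fits. For voters that threshold debiased estimates, we determine the exact signal strength that each voting rule needs to recover the model. In ultrahigh dimension the optimal rule is unanimity. It matches the best weighted combination of the losses, although it never computes the weights. With many quantile losses it matches the best convex loss, whereas a majority vote can need four times as many observations as least squares. We also characterize when voting can be lossless. Finally, we construct a data-driven veto rule from equally spaced quantiles. Without estimating a density, a score or a weight, it recovers the model at the signal strength set by the Fisher information, for every error distribution.

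*Key words and phrases:* Fisher information; High dimensional data; Model selection consistency; Quantile regression; Voting.

## 1. Introduction

In a high dimensional linear model, the smallest coefficient that can be distinguished from zero depends on how well the loss function suits the error distribution. Since that distribution is rarely known, one would like to combine several losses and do as well as if the right one had been given.

The established approach merges the losses. Zou and Yuan (2008) add quantile losses with equal weights, and Bradic et al. (2011) estimate the optimal weights. Feng et al. (2026) identify the best convex loss and learn it by score matching. Tu et al. (2026) use non-monotone rank scores, the best of which depends on the error density. Compton and Schramm (2026) obtain adaptive estimation rates, up to logarithmic factors, for symmetric log-concave errors and their mixtures. Where these methods reach an optimal constant, they do so by fitting the loss to the error distribution.

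Dai, Müller and Carroll (Statistica Sinica, SS-2022-0391; henceforth DMC) keep the losses separate and let the fits vote. They prove that the vote is consistent when enough individual fits are consistent, and on this ground recommend a simple majority. Their simulations show a marked reduction in false positives even when every loss is suitable. That theory does not say whether a vote can be better than all its voters, which rule is best, or how much is lost by replacing estimates with ballots. Analyses of voting over resamples (Bach, 2008; Meinshausen and Bühlmann, 2010) or independent machines (Chang et al., 2026) do not answer these questions, because here the voters use different losses on the same data.

We answer all three. Let $q$ of $p$ predictors be relevant, with $\log q/\log p\to\gamma$.

* Every voting rule has an exact selection boundary, given by an explicit formula (Theorem 1).
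* If $\gamma=0$, as in ultrahigh dimension, unanimity matches the optimally weighted composite loss. If $\gamma>0$, no yes/no vote does, unless a single loss is already optimal (Theorem 2).
* For many quantile voters and $\gamma=0$, unanimity matches the best convex loss. A vote requiring a fraction $a$ of the voters has worst-case efficiency exactly $a^2$ relative to least squares (Theorem 3).
* A veto version of unanimity attains the Fisher information boundary when $\gamma=0$, with no condition on the error distribution (Theorem 4).

Section 2 states the results, Section 3 discusses implementation, Section 4 gives an illustration and Section 5 concludes. The assumptions and all proofs follow in the Supplementary Material.

## 2. Variable selection by voting

We write $1\{\cdot\}$ for an indicator, $\mathbf 1$ for a vector of ones and $C$ for a generic constant. Consider
$$Y_i=\sum_{j=1}^pX_{ij}\vartheta_j+\varepsilon_i\qquad(i=1,\dots,n).$$
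The errors are i.i.d. and independent of the design. Their distribution $F$ is fixed and absorbs the intercept. Put $X_{i0}=1$, $X_i=(X_{i0},\dots,X_{ip})^{\rm T}$, $\mathcal Q=\{j:\vartheta_j\ne0\}$ and $q=|\mathcal Q|$. We measure signals on the scale
$$\lambda=(2\log p/n)^{1/2},\qquad \mu_j=\vartheta_j/\lambda,\qquad \beta_n=\min_{j\in\mathcal Q}|\mu_j|.$$
A signal is *flat of strength* $\beta$ if $|\mu_j|=\beta$ for all $j\in\mathcal Q$, with $\beta>0$ fixed.

Let $\ell_1,\dots,\ell_K$ be convex Lipschitz losses with left derivatives $\psi_k$. If $F$ has density $f$, let $c_k$ solve $E\psi_k(\varepsilon_1-c_k)=0$ and set
$$m_k=\int f(c_k+x)\,d\psi_k(x),\qquad \eta_i=\{\psi_k(\varepsilon_i-c_k)/m_k\}_{k\le K},\qquad V={\rm cov}(\eta_1).$$
Thus $V_{kk}$ is the usual asymptotic variance for the $k$th loss.

The conditions are listed in Section S1. Assumption 1 concerns growth rates. Assumption 2 provides for each predictor a vector $z_j=(z_{ij})_{i\le n}$ that is nearly orthogonal to the other predictors, as for the debiased Lasso (Zhang and Zhang, 2014). It covers fixed designs with $q^2\log p=o(n)$ and random designs with $q\log p=o(n)$. For standardized, nearly orthogonal columns one takes $z_{ij}=X_{ij}$. Assumption 3 limits the correlation among the $z_j$ and is used only for lower bounds. Assumption 4 is a smoothness condition on $F$, which is dropped in Section 2.4.

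### 2.1 Limitations of voting with sparse fits

In DMC's implementation, voter $k$ computes a Lasso fit with loss $\ell_k$ and then a weighted $L_1$ fit with the same tuning parameter. The weights lie in $[0,1]$ and equal one where the Lasso coefficient is zero. A predictor is selected if at least $\alpha$ of the weighted fits contain it.

**Proposition 1.** *Suppose Assumptions 1, 2(a) and 4 hold with $z_{ij}=X_{ij}$. Let $s\ge q$ satisfy $s^2\lambda\to0$ and $\log s=o(\log p)$. Let the signal be flat, with strength below the $\alpha$th smallest of $V_{11}^{1/2},\dots,V_{KK}^{1/2}$. For any data-driven tuning parameters, the probability that all fits have at most $s$ non-zero slopes and the vote selects $\mathcal Q$ tends to zero.*

A majority of such fits is therefore no better than its median member. To gain from voting, each voter must be allowed to name far more predictors than a sparse fit contains.

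### 2.2 Proposed voters and their exact boundary

Take $n$ even and split the sample at random into halves. On each half $\mathcal H$ compute a pilot estimator minimizing
$$\frac2n\sum_{i\in\mathcal H}\log\cosh(Y_i-X_i^{\rm T}\theta)+4M\lambda\|\theta\|_1,\tag{2.1}$$
where $M$ is the bound in Assumption 2. Let $\tilde\theta^{(i)}$ be the pilot from the half not containing $i$. Define residuals and partial residuals by
$$R_i=Y_i-\sum_{l=1}^pX_{il}\tilde\theta^{(i)}_l,\qquad R_{ij}=R_i+\tilde\theta_j^{(i)}z_{ij}.$$
Voter $k$ computes $\hat c_k\in\arg\min_c\sum_i\ell_k(R_i-c)$ and estimates $\mu_j$ by
$$T_{kj}\in\arg\min_t\sum_i\ell_k(R_{ij}-\hat c_k-t\lambda z_{ij}).$$
This step is related to the instrumental median regression of Belloni et al. (2015).

A *voting rule* is a non-empty family $\mathcal W$ of non-empty subsets of $\{1,\dots,K\}$, closed under taking supersets. Its members are the winning coalitions. The family $\mathcal W^*$ of blocking coalitions consists of the sets that meet every winning coalition. For $t\ge0$ the rule selects
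$$\hat{\mathcal Q}(\mathcal W,t)=\big\{j:\{k:T_{kj}>t\}\in\mathcal W\ \text{ or }\ \{k:T_{kj}<-t\}\in\mathcal W\big\}.\tag{2.2}$$
Let $\sigma_S^2$ be the minimum of $w^{\rm T}Vw$ over probability vectors $w$ supported on $S$, and define
$$\sigma(\mathcal W)=\max_{S\in\mathcal W}\sigma_S,\qquad B(\mathcal W)=\sigma(\mathcal W)+\gamma^{1/2}\sigma(\mathcal W^*).$$

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold, and for (ii) and (iii) also Assumption 3.*

*(i) If $\liminf\beta_n>B(\mathcal W)$, then ${\rm pr}\{\hat{\mathcal Q}(\mathcal W,t)=\mathcal Q\}\to1$ whenever $\sigma(\mathcal W)<t<\liminf\beta_n-\gamma^{1/2}\sigma(\mathcal W^*)$.*

*(ii) For a flat signal of strength $\beta<B(\mathcal W)$, ${\rm pr}\{\hat{\mathcal Q}(\mathcal W,t)=\mathcal Q\text{ for some }t\ge0\}\to0$.*

*(iii) For $0<t<\sigma(\mathcal W)$, the number of false positives is $p^{1-t^2/\sigma(\mathcal W)^2+o_P(1)}$.*

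**Remark 1.** Write $\sigma_\alpha=\max_{|S|=\alpha}\sigma_S$, which is non-increasing in $\alpha$. The rule "at least $\alpha$ votes" has boundary
$$\sigma_\alpha+\gamma^{1/2}\sigma_{K-\alpha+1}.\tag{2.3}$$
DMC arrive at the majority by minimizing $\max(\alpha,K-\alpha+1)$. The same two numbers appear in (2.3), but with unequal weights. For $\gamma=0$ the boundary is smallest at $\alpha=K$.

The natural benchmark is the composite loss $\sum_k(w_k/m_k)\ell_k(\cdot-c_k)$, with the non-negative weights that are optimal for $F$. By Theorem 1 for a single voter, its boundary is
$$B_0=(1+\gamma^{1/2})\sigma_K.$$
In the next theorem a *general vote* is (2.2) with a separate threshold $t_k\in[0,\infty]$ for each voter. The rule and the thresholds may depend on $F$ and on the data.

**Theorem 2.** *Suppose Assumptions 1–4 hold.*

*(i) For a flat signal of strength $\beta<B_0$, the probability that some general vote selects $\mathcal Q$ tends to zero.*

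*(ii) If $\gamma=0$, unanimity with a common threshold has boundary $B_0$. If $\sigma_K^2=V_{kk}$ for some $k$, voter $k$ alone has boundary $B_0$.*

*(iii) In all other cases, (i) remains true with $B_0$ replaced by some $B_1>B_0$.*

**Remark 2.** Unanimity is an intersection–union test in the sense of Berger (1982). If all $K$ estimates exceed a common threshold, so does every weighted average of them, including the unknown best one. False positives are therefore at most as frequent as under the optimal weights. The price is paid on the relevant predictors, and it is negligible when $\log q=o(\log p)$. If $\gamma=0$ and $\sigma_K<\beta<\min_kV_{kk}^{1/2}$, the vote recovers a flat signal of strength $\beta$ although every voter fails at every threshold.

### 2.3 Voting with quantile losses

Let $\ell_k$ be the check loss at level $\tau_k=k/(K+1)$. For any $F$ define
$$v^*(F)=\inf\{{\rm var}\,\psi(\varepsilon_1):E\psi'(\varepsilon_1)=1\},$$
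where $\psi$ ranges over non-decreasing functions with continuous, compactly supported derivative. This is the variance of the best convex loss. It is always finite and at most ${\rm var}(\varepsilon_1)$. For Lipschitz densities, $1/v^*(F)$ is the antitonic information of Feng et al. (2026), which equals the Fisher information when $f$ is log-concave.

**Theorem 3.** *Let $F$ have a Lipschitz density that is positive on $\{0<F<1\}$, and let $K\to\infty$.*

*(i) $\sigma_K^2\to v^*(F)$.*

*(ii) If $\alpha/K\to a\in(0,1)$, then*
$$\frac{(1-a)^{1/2}}{2\sup f}\le\liminf\sigma_\alpha\le\limsup\sigma_\alpha\le\frac{{\rm sd}(\varepsilon_1)}{a}.$$
*The supremum of $\liminf\sigma_\alpha/{\rm sd}(\varepsilon_1)$ over such $F$ with finite variance equals $1/a$.*

**Remark 3.** The required sample size is proportional to the squared boundary. Take $\gamma=0$ and use ${\rm var}(\varepsilon_1)$ as the least squares benchmark. Unanimity then has limiting relative efficiency at least one, while the majority has worst-case efficiency $1/4$. Relative to the best convex loss, every $a<1$ has worst-case efficiency zero. Indeed, slightly smoothed uniform densities have bounded $\sup f$ and arbitrarily small $v^*$.

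**Remark 4.** The majority is not minimax for any $\gamma<1$. In units of ${\rm sd}(\varepsilon_1)$, its worst limiting boundary is $2(1+\gamma^{1/2})$. By (2.3) and Theorem 3, the fraction $a=1/(1+\gamma^{1/4})$ guarantees the smaller value $(1+\gamma^{1/4})^2$.

### 2.4 A veto rule for arbitrary errors

Plain unanimity has two weaknesses. Its threshold depends on $F$, and a voter whose quantile falls in a gap of the error distribution can block a relevant predictor. We remove both by allowing a voter to object only when it has evidence.

Let $\kappa=\kappa_n\to0$ and $K=\lceil\kappa^{-5}\rceil$. Add $\kappa N_i$ to $R_i$ and $R_{ij}$, where the $N_i$ are independent standard normal variables. Let $\hat c_k$ be the sample $\tau_k$-quantile of the perturbed $R_i$, and consider the quantile scores
$$\Psi_{kj}(t)=\frac1{n\lambda}\sum_iz_{ij}\big[\tau_k-1\{R_{ij}-t\lambda z_{ij}\le\hat c_k\}\big].$$
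Voter $k$ *vetoes the value* $t$ for predictor $j$ if
$${\rm sign}(t)\Psi_{kj}(t)<-\kappa\quad\text{(one-sided rule)},\qquad |\Psi_{kj}(t)|>\kappa\quad\text{(two-sided rule)}.\tag{2.4}$$
Let $U_j$ be the supremum of $|t|$ over values that nobody vetoes, with $\sup\emptyset=0$.

To set the threshold we use pseudo-predictors, an idea found in Wu et al. (2007). Draw $p$ further vectors $z_j$ with independent random signs as entries, and put $R_{ij}=R_i$ for them. Compute their $U_j$ with $3\kappa$ in place of $\kappa$ in (2.4), and let $\hat t$ be the largest. The selected model is
$$\hat{\mathcal Q}=\{j\le p:U_j>\hat t\}.$$

Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density, and $I(F)=\infty$ otherwise.

**Theorem 4.** *Let $F$ be any distribution on the real line. Suppose Assumptions 1 and 2 hold and, with $\rho$ as defined there,*
$$\rho+\log(2q)/\log p=o(\kappa^7).\tag{2.5}$$
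*Then ${\rm pr}(\hat{\mathcal Q}=\mathcal Q)\to1$*

*(i) for the one-sided rule, if $\liminf\beta_n>v^*(F)^{1/2}$;*

*(ii) for the two-sided rule, if $\liminf\beta_n>I(F)^{-1/2}$.*

A sequence $\kappa$ satisfying (2.5) exists whenever $\gamma=0$, and it does not depend on $F$. For standardized, nearly orthogonal predictors, a Fano argument shows that (ii) cannot be improved.

**Proposition 2.** *Let the design be deterministic with $|X_{ij}|\le M$ and $\max_jn^{-1}\sum_iX_{ij}^2\le1+o(1)$. Suppose Assumption 1 holds, $\lambda\to0$ and $I(F)<\infty$. Every selector, even one that knows $F$, errs with probability at least $1-\beta^2I(F)-o(1)$ for some flat signal of strength $\beta$.*

**Remark 5.** The two-sided rule intersects $K$ confidence intervals for $\mu_j$. An irrelevant predictor obtains a large $U_j$ only by imitating a shift at all quantiles at once, and the large deviation cost of doing so is governed by the Fisher information. This is akin to the universality of Hoeffding's (1965) multinomial test. When $I(F)=\infty$, as for uniform or discrete errors, any fixed positive strength suffices.

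## 3. Implementation

Only the two convex programs (2.1) are high dimensional. Each $\Psi_{kj}$ is a non-increasing step function with at most $n$ jumps. Given the pilots and the $z_j$, the veto rule is therefore computed by sorting, in $O(Kpn\log n)$ operations. If $\log p\ge n^\nu$ and $\rho\le n^{-\nu}$ for some $\nu>0$, then $\kappa=1/\log n$ satisfies (2.5). The powers of $\kappa$ were chosen for the proof and have not been optimized.

## 4. An illustration

Take standard normal errors, $\gamma=0$ and the nine quantile levels used by DMC. The table gives the efficiency, that is, the reciprocal of the squared boundary. The entries follow from the results above and formula (S8).

| Procedure | Efficiency |
|---|---|
| Majority of sparse fits | at most 0.58 |
| Best single quantile | 0.64 |
| Majority in (2.2) | at most 0.80 |
| Unanimity in (2.2) | 0.96 |
| Veto rule, $K\to\infty$ | 1 |

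The bound 0.80 comes from the coalition of levels $0.5,\dots,0.9$.

## 5. Concluding remarks

Voting was proposed as protection against a badly chosen loss. In ultrahigh dimension it can also replace the estimation of the best loss, provided that voters cast long ballots on a common coefficient scale and each has a veto.

The results are first-order asymptotics in $\log p$, so convergence may be slow, and we make no claim about small samples. They assume bounded predictors and Lipschitz losses. For correlated designs, Theorems 1 and 2 are exact statements about the votes defined here, but optimality among all selectors is proved only for nearly orthogonal designs.

## Supplementary Material

### S1. Assumptions

**Assumption 1.** $\log n=O(\log p)$, $1\le q\le p/2$ and $\log q/\log p\to\gamma$.

**Assumption 2.** The $z_{ij}$ are known, $|X_{ij}|,|z_{ij}|\le M$ for a constant $M\ge1$, and one of the following holds. Put $\mathcal Q_0=\mathcal Q\cup\{0\}$.

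(a) *Fixed design.* The $X_{ij}$ and $z_{ij}$ are deterministic, and for $1\le j\le p$ and $0\le l\le p$,
$$\Big|\frac1n\sum_iz_{ij}^2-1\Big|\le M\lambda,\qquad\Big|\frac1n\sum_iz_{ij}X_{il}-1\{j=l\}\Big|\le M\lambda.$$
With $\|\delta\|_X^2=n^{-1}\sum_i(X_i^{\rm T}\delta)^2$, we have $\|\delta_{\mathcal Q_0}\|_2\le M\|\delta\|_X$ whenever $\|\delta\|_1\le4\|\delta_{\mathcal Q_0}\|_1$. Also $\rho:=q\lambda\to0$.

(b) *Random design.* The $X_i$ are i.i.d., and $z_{ij}=X_{ij}-E(X_{ij}\mid X_{il},l\ne j)$ has variance one. With $\|\delta\|_X^2=E(X_1^{\rm T}\delta)^2$, we have $\|\delta\|_2\le M\|\delta\|_X$ and $E(X_1^{\rm T}\delta)^4\le M\|\delta\|_X^4$ for all $\delta$. Also $\rho:=q^{1/2}\lambda\to0$.

In both cases the normalization of $z_j$ fixes the scale of predictor $j$.

**Assumption 3.** For each $r>0$, $\max_j\#\{l:|z_j^{\rm T}z_l|>rn\}\le p^{o(1)}$, in probability under 2(b).

**Assumption 4.** $F$ has a Lipschitz density. The number $K$ and the losses are fixed. Each loss is convex, Lipschitz and tends to infinity at $\pm\infty$. Each $m_k$ is positive and $V$ is non-singular.

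### S2. Proofs

Under 2(a) we condition on a split for which the averages over each half of all pairwise products of columns of $X$ and vectors $z_j$ are within $C\lambda$ of their full-sample values. This has probability tending to one, by Hoeffding's inequality for sampling without replacement.

Under 2(b), Hoeffding's inequality gives $n^{-1}\sum_iz_{ij}=O(\lambda)$ and $n^{-1}\sum_iz_{ij}^2=1+O(\lambda)$ uniformly in $j$, with probability tending to one. We then apply (S1) and Lemma 3 conditionally on the design.

For i.i.d. centered $y_i$ with variance at most $\sigma^2$ and $|y_i|\le D$, Bernstein's inequality gives
$${\rm pr}\Big(\frac1{n\lambda}\sum_iz_{ij}y_i>x\Big)\le\exp\Big\{-\frac{x^2\log p}{\sigma^2(1+C\lambda)+CD\lambda x}\Big\}.\tag{S1}$$

#### S2.1 Four lemmas

**Lemma 1.** *For any $F$, let $c_0$ solve $E\tanh(\varepsilon_1-c_0)=0$, and put $\theta^\circ=(c_0,\vartheta_1,\dots,\vartheta_p)^{\rm T}$. The error $\hat\delta=\tilde\theta-\theta^\circ$ of each pilot satisfies $\|\hat\delta\|_1=O_P(q\lambda)$ and $\|\hat\delta\|_X+\|\hat\delta\|_\infty=O_P(q^{1/2}\lambda)$.*

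*Proof.* Let $\mathcal L$ be the first term of (2.1). By Hoeffding's inequality, $\|\nabla\mathcal L(\theta^\circ)\|_\infty\le2M\lambda$ with probability at least $1-2(p+1)p^{-2}$. On this event, convexity shows that any increment $\delta$ from $\theta^\circ$ that does not increase (2.1) satisfies
$$\|\delta\|_1\le4\|\delta_{\mathcal Q_0}\|_1\le Cq^{1/2}\|\delta\|_X.$$
Suppose $\|\hat\delta\|_X>r_n:=Aq^{1/2}\lambda$. By convexity, some such $\delta$ has $\|\delta\|_X=r_n$, and
$$\mathcal L(\theta^\circ+\delta)-\mathcal L(\theta^\circ)\le4M\lambda\|\delta\|_1\le Cr_n^2/A.$$

The function $u\mapsto E\{\log\cosh(\varepsilon_1-c_0-u)-\log\cosh(\varepsilon_1-c_0)\}$ is non-negative, and at least $cu^2$ on $[-1,1]$ for some $c>0$. Hence the expected increment of $\mathcal L$ is at least $cr_n^2/2$ for large $n$, uniformly over $\|\delta\|_X=r_n$, $\|\delta\|_1\le Cq^{1/2}r_n$. Under (a) this uses $\max_i|X_i^{\rm T}\delta|\to0$ and $\lambda\|\delta\|_1^2=o(r_n^2)$. Under (b) it uses the fourth moment bound.

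By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum of the absolute centered increment over $\|\delta\|_1\le Cq^{1/2}r_n$ has mean at most $C\lambda q^{1/2}r_n=Cr_n^2/A$. Markov's inequality gives ${\rm pr}(\|\hat\delta\|_X>r_n)\le C/A+o(1)$.

This proves the bounds for $\|\hat\delta\|_X$, $\|\hat\delta\|_1$ and $|\hat\delta_0|$. For $j\ge1$, Assumption 2 gives $|\hat\delta_j|\le C\|\hat\delta\|_X+M\lambda\|\hat\delta\|_1$. ∎

The next lemma covers both unperturbed residuals ($\kappa=0$) and those of Section 2.4. Let $e_i=\varepsilon_i+\kappa N_i$ have distribution function $G$. Suppose $G'$ is Lipschitz with constant $L\ge1$, where $L\rho\to0$. Then $G'\le L$ and, since $|(G'^2)'|\le2LG'$,
$$|G'(c)-G'(c')|\le\{2L|G(c)-G(c')|\}^{1/2}.\tag{S2}$$
Let $\hat G$ be the empirical distribution function of the $R_i$, and put
$$D_j(c,t)=\frac1{n\lambda}\sum_iz_{ij}[G(c)-1\{R_{ij}-t\lambda z_{ij}\le c\}],\qquad \xi_j(c)=\frac1{n\lambda}\sum_iz_{ij}[G(c)-1\{e_i\le c\}].$$

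**Lemma 2.** *For fixed $A$ and any sequence $\omega>0$,*
$$\sup_{j,c,|u|\le A}|D_j(c,\mu_j+u)-\xi_j(c)+uG'(c)|=O_P\{(L\rho)^{1/2}\},\tag{S3}$$
$$\sup_{j,\ |G(c)-G(c')|\le\omega}|\xi_j(c)-\xi_j(c')|=O_P(\omega^{1/2}+\lambda),\qquad\|\hat G-G\|_\infty=O_P(L\rho).\tag{S4}$$
*Pseudo-predictors may be included, with $\mu_j=0$.*

*Proof.* Work on one half $\mathcal H$, conditionally on the other, with the bounds of Lemma 1 holding for a fixed constant. Let $\delta$ be the pilot error with its intercept coordinate set to zero. At $t=\mu_j+u$,
$$R_{ij}-t\lambda z_{ij}=e_i-x_{ij},\qquad x_{ij}=\Delta_{ij}+u\lambda z_{ij},\qquad\Delta_{ij}=X_i^{\rm T}\delta-\delta_jz_{ij}.$$
The contribution of $\mathcal H$ to $\xi_j-D_j$ is therefore
$$\frac1{n\lambda}\sum_{i\in\mathcal H}z_{ij}[1\{e_i\le c+x_{ij}\}-1\{e_i\le c\}].\tag{S5}$$

We claim that its mean is $uG'(c)/2+O(L\rho)$. Under (a) this is Taylor's formula, because $n^{-1}\sum_{\mathcal H}z_{ij}x_{ij}=u\lambda/2+O(\lambda\rho)$ and $n^{-1}\sum_{\mathcal H}x_{ij}^2=O(\lambda\rho)$. Under (b), $\Delta_{ij}$ is a function of $(X_{il})_{l\ne j}$ with $E|\Delta_{ij}|=O(\rho)$. Thus $Ez_{ij}G(c+\Delta_{ij})=0$ and
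$$Ez_{ij}G(c+x_{ij})=u\lambda Ez_{ij}^2G'(c+\Delta_{ij})+O(L\lambda^2)=u\lambda G'(c)+O(L\lambda\rho).$$
For pseudo-predictors put $\delta_j=0$. Under (a), their average products with the columns of $X$ on $\mathcal H$ are uniformly $O_P(\lambda)$, and we condition on them. Under (b) they are independent of $X_i$. The same calculations apply.

For the fluctuation, fix $j$ and $u$. Split each of the two sums in (S5) by the sign of $z_{ij}$. This gives four monotone functions of $c$ with continuous means. Choose $O(n)$ points in $[-\infty,\infty]$ such that, between neighbors, these means change by at most $1/(n\lambda)$ and $G$ changes by at most $1/n$.

By monotonicity it suffices to bound, for each sign, the centered sums with terms $z_{ij}[1\{e_i\le c'+x_{ij}\}-1\{e_i\le c''\}]$, where $c',c''$ are equal or neighboring grid points. These terms are bounded and have variance $O(L\rho)$. Bernstein's inequality bounds the normalized sums by $C\{(L\rho)^{1/2}+\lambda\}$, simultaneously over $j$, the grid points and $u\in n^{-1}\mathbb Z\cap[-A-1,A+1]$. Since $D_j(c,t)$ is non-increasing in $t$, (S3) follows.

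The same bracketing, with variance $O(\omega+1/n)$, gives the first part of (S4). The second follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Under (a), $\max_i|R_i-e_i|=O(\rho)$. Under (b), the $R_i$ in $\mathcal H$ are conditionally i.i.d., with distribution function within $O(L\rho)$ of $G$. ∎

Now suppose Assumption 4 holds, and put
$$Z_j=\frac1{n\lambda}\sum_iz_{ij}\eta_i,\qquad\mathcal E=\{x:x^{\rm T}V^{-1}x\le1\}.$$
For independent Gaussian vectors the next statement is classical. The comparison step is Lindeberg's method with a smoothed maximum, as in Chatterjee (2005).

**Lemma 3.** *Let $J\subset\{1,\dots,p\}$ satisfy $\log|J|/\log p\to a$, and let $s_j=\pm1$ be deterministic. All points $s_jZ_j$, $j\in J$, lie within $o_P(1)$ of $a^{1/2}\mathcal E$. Under Assumption 3 this set of points converges to $a^{1/2}\mathcal E$ in Hausdorff distance, in probability.*

*Proof.* First let $y_i$ be i.i.d., bounded and centered with variance one. Put $M_n=\max_{j\in J}s_jz_j^{\rm T}y/(n\lambda)$. By (S1), $M_n\le a^{1/2}+o_P(1)$. We show that equality holds under Assumption 3. For $a=0$ one term suffices.

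For $a>0$ fix a small $r>0$. Greedily choose $J'\subset J$ with $|J'|=p^{a+o(1)}$ and $|z_j^{\rm T}z_l|\le rn$ for distinct $j,l\in J'$. The function
$$\Gamma(y)=\frac r{\log p}\log\sum_{j\in J'}\exp\Big(\frac{\log p}{r}\,\frac{s_jz_j^{\rm T}y}{n\lambda}\Big)$$
is within $r$ of the maximum over $J'$. Its $m$th derivative in $y_i$ is $O\{(\log p)^{m-1}(n\lambda)^{-m}\}$ for $m\le3$. Replace the $y_i$ one at a time by standard normal variables. For a bounded test function $\varphi$ with three bounded derivatives, Taylor's formula shows that $E\varphi(\Gamma)$ changes by $O\{n(\log p)^2(n\lambda)^{-3}\}=O(\lambda)$.

In the normal case the terms have variance $\{1+o(1)\}/(2\log p)$ and correlations at most $2r$. By Slepian's comparison with equicorrelated variables, their maximum is at least $\{a(1-2r)\}^{1/2}-o_P(1)$. Letting $r\to0$ gives $M_n\to a^{1/2}$ in probability.

Now append an independent random sign to $V^{-1/2}\eta_i$. The resulting vectors have identity covariance. Let $Z_j'\in\mathbb R^{K+1}$ be the corresponding normalized sums, multiplied by $s_j$. The upper bound on a finite net of directions gives $\max_J\|Z_j'\|\le a^{1/2}+o_P(1)$. For each unit vector $w$, the lower bound gives a $j$ with
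$$\|Z_j'-a^{1/2}w\|^2=\|Z_j'\|^2-2a^{1/2}w^{\rm T}Z_j'+a=o_P(1).$$
A finite net makes this uniform in $w$. Dropping the last coordinate maps the sphere onto the ball, and multiplying by $V^{1/2}$ completes the proof. ∎

**Lemma 4.** *With $T_j=(T_{kj})_{k\le K}$, we have $\max_j\|T_j-\mu_j\mathbf 1-Z_j\|=o_P(1)$.*

*Proof.* We have $\psi_k(y)=\psi_k(\infty)-\int1\{y\le x\}\,d\psi_k(x)$. By (S4), $n^{-1}\sum_i\psi_k(R_i-c)$ converges to $E\psi_k(\varepsilon_1-c)$. The limit is monotone with slope $-m_k<0$ at its root $c_k$, so $\hat c_k\to c_k$ in probability. Moreover,
$$\frac1{n\lambda}\sum_iz_{ij}\psi_k(R_{ij}-\hat c_k-t\lambda z_{ij})=\int D_j(\hat c_k+x,t)\,d\psi_k(x)+\frac{\sum_iz_{ij}}{n\lambda}\Big\{\psi_k(\infty)-\int F(\hat c_k+x)\,d\psi_k(x)\Big\}.$$
The last term is uniformly $o_P(1)$. By Lemma 2, at $t=\mu_j+u$ the first term on the right is $Z_{kj}m_k-um_k+o_P(1)$, uniformly in $j$ and bounded $u$. Also $\max_j|Z_{kj}|=O_P(1)$. The left side is a negative multiple of a subgradient of the convex function minimized by $T_{kj}$, so its change of sign locates every minimizer. ∎

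#### S2.2 Proof of Theorem 1

Since $\max_{x\in\mathcal E}w^{\rm T}x=(w^{\rm T}Vw)^{1/2}$, the minimax theorem gives
$$\sigma_S=\max_{x\in\mathcal E}\min_{k\in S}x_k.\tag{S6}$$
Define
$$W(x)=\max_{S\in\mathcal W}\min_{k\in S}x_k=\min_{S\in\mathcal W^*}\max_{k\in S}x_k.$$
The two expressions agree because either is at most $t$ exactly when $\{k:x_k\le t\}$ is blocking. The function $W$ is Lipschitz and positively homogeneous, and $W(x+u\mathbf 1)=W(x)+u$. By (S6) and symmetry, $\max_{\mathcal E}W=\sigma(\mathcal W)$ and $\min_{\mathcal E}W=-\sigma(\mathcal W^*)$. Predictor $j$ is selected exactly when $W_j:=\max\{W(T_j),W(-T_j)\}>t$.

(i) Apply Lemmas 3 and 4 to $\mathcal Q^c$, and to $\mathcal Q$ with $s_j={\rm sign}(\mu_j)$. They give
$$\max_{j\notin\mathcal Q}W_j\le\sigma(\mathcal W)+o_P(1),\qquad\min_{j\in\mathcal Q}W_j\ge\beta_n-\gamma^{1/2}\sigma(\mathcal W^*)-o_P(1).$$

(ii) Under Assumption 3 the first bound is an equality. Also, some $j\in\mathcal Q$ has $s_jZ_j$ within $o_P(1)$ of a minimizer of $W$ on $\gamma^{1/2}\mathcal E$. For this $j$,
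$$W_j\le\max\{\beta-\gamma^{1/2}\sigma(\mathcal W^*),\ \gamma^{1/2}\sigma(\mathcal W)-\beta\}+o_P(1).$$
The maximum is strictly below $\sigma(\mathcal W)$. With probability tending to one, an irrelevant predictor thus outranks a relevant one.

(iii) Fix a small $r>0$. With probability tending to one, each false positive has $|w_S^{\rm T}Z_j|>t-r$ for some $S\in\mathcal W$, where $w_S$ attains $\sigma_S$. By (S1) and Markov's inequality there are at most $p^{1-(t-r)^2/\sigma(\mathcal W)^2+o_P(1)}$ such $j$.

Conversely, take $t^2/\sigma(\mathcal W)^2<a<1$. Form at least $p^{1-a}/5$ disjoint blocks of size $\lceil p^a\rceil$ in $\mathcal Q^c$. Lemma 3 holds for every sequence of blocks, so the probability that a block contains no false positive tends to zero uniformly. By Markov's inequality, at least half of the blocks contain one with probability tending to one. Let $r\downarrow0$ and $a\downarrow t^2/\sigma(\mathcal W)^2$. ∎

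#### S2.3 Proof of Theorem 2

Part (ii) follows from Theorem 1. For the other parts, Lemmas 3 and 4 show that the vectors $T_j$, $j\notin\mathcal Q$, asymptotically fill $\mathcal E$. The vectors $s_jT_j$, $j\in\mathcal Q$, fill $\beta\mathbf 1+\gamma^{1/2}\mathcal E$.

In particular, with probability tending to one, each $-s_jT_j$, $j\in\mathcal Q$, is coordinatewise below some $T_l$, $l\notin\mathcal Q$. Selection with the wrong sign therefore entails a false positive. It remains to find a relevant predictor whose correctly signed supporters all support one irrelevant predictor.

Let $w$ attain $\sigma_K$ and put $x^*=Vw/\sigma_K$. Optimality of $w$ gives $x_k^*\ge\sigma_K$ for all $k$. The point $x^*$ lies on the boundary of $\mathcal E$, with outer normal $w$. If $\beta<B_0$, then $\beta\mathbf 1-\gamma^{1/2}x^*$ is strictly below $x^*$ in every coordinate. This proves (i).

In case (iii), $\gamma>0$ and $w$ has two positive coordinates $k_1\ne k_2$. For $l=1,2$, let $d^{(l)}$ have all entries equal to one except the $k_l$th, which is so negative that $w^{\rm T}d^{(l)}<0$. For small $r>0$,
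$$x=x^*+rd^{(1)}\in\mathcal E,\qquad y=B_0\mathbf 1-\gamma^{1/2}(x^*+rd^{(2)})\in B_0\mathbf 1+\gamma^{1/2}\mathcal E.$$
Given thresholds, we can take $r$ so small that
$$x_k>t_k\quad\text{or}\quad y_k<t_k\qquad\text{for every }k.\tag{S7}$$
The first inequality holds if $t_k<\sigma_K$, and the second if $t_k>\sigma_K$. If $t_k=\sigma_K$, the first holds for $k\ne k_1$ and the second for $k=k_1$.

Property (S7) survives small changes of the thresholds, of $x$ and of $y$. By compactness of $[0,\infty]^K$, finitely many pairs $(x,y)$ serve all thresholds with a common margin, even after $y$ is raised by $(B_1-B_0)\mathbf 1$ for some $B_1>B_0$. For $\beta<B_1$, each $x$ is approached by an irrelevant predictor and each $y+(\beta-B_0)\mathbf 1$ by a relevant one. By (S7), every supporter of the latter supports the former. ∎

#### S2.4 Proof of Theorem 3

Let $h=f\circ F^{-1}$. Then $V_{kl}=(\tau_k\wedge\tau_l-\tau_k\tau_l)/\{h(\tau_k)h(\tau_l)\}\ge0$. Let $\mathcal G$ be the set of absolutely continuous $g$ on $[0,1]$ with $g(0)=g(1)=0$ and $\int g'^2\le1$. This is the limit set of Finkelstein (1971). Since $g(\tau)=\int(1\{u\le\tau\}-\tau)g'(u)\,du$, we have $|g|\le1/2$ and $\mathcal E=\{(g(\tau_k)/h(\tau_k))_k:g\in\mathcal G\}$. By (S6),
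$$\sigma_S^{-2}=\min\Big\{\int g'^2:\ g(0)=g(1)=0,\ g(\tau_k)\ge h(\tau_k)\text{ for }k\in S\Big\}.\tag{S8}$$
For concave $h$, the minimizer is the linear interpolant $g_0$ of the constraints, because $\int g_0'(g'-g_0')\ge0$ for every feasible $g$. This gives the numbers in Section 4.

(i) For a probability vector $w$, the step function $\sum_kw_k1\{\cdot>c_k\}/f(c_k)$ has variance $w^{\rm T}Vw$. Mollifying it shows that $\sigma_K^2\ge v^*$.

Conversely, let $\psi$ be admissible in the definition of $v^*$. Let $b_k$ be the integral of $\psi'$ over those $x$ for which $\tau_k$ is the level nearest to $F(x)$. By (S2), $\sum_kb_kf(c_k)\to1$. Also
$$\sum_{k,l}b_kb_l(\tau_k\wedge\tau_l-\tau_k\tau_l)\to\iint\{F(x\wedge y)-F(x)F(y)\}\psi'(x)\psi'(y)\,dx\,dy={\rm var}\,\psi(\varepsilon_1).$$
Weights proportional to $b_kf(c_k)$ give $\limsup\sigma_K^2\le{\rm var}\,\psi(\varepsilon_1)$.

(ii) For the lower bound, let $S$ consist of the $\alpha$ central levels. In (S8) use the trapezoid of height $\sup f$ over these levels. Its value of $\int g'^2$ tends to $4(\sup f)^2/(1-a)$.

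For the upper bound, any $S$ of size $\alpha$ contains at least $\{a-2r-o(1)\}K$ levels in $[r,1-r]$. Give these equal weights. As all $V_{kl}\ge0$, convergence of Riemann sums yields
$$(a-2r)^2\limsup\sigma_\alpha^2\le\int_0^1\!\!\int_0^1\frac{u\wedge v-uv}{h(u)h(v)}\,du\,dv={\rm var}(\varepsilon_1).\tag{S9}$$
Let $r\to0$.

For sharpness, let $h_0$ be the function $h$ of the standard normal law, for which $\int h_0'^2=1$. Given $0<x<1/a$, choose a smooth positive function $\omega$ with period one and mean one that exceeds $x$ on an interval of length greater than $a$. For an integer $N$, let $F_N$ have a quantile function with derivative $\omega(Nu)/h_0(u)$. Its density is positive, and is Lipschitz because $hh'$ is bounded.

For large $K$, at least $\alpha$ levels satisfy $h(\tau_k)\le h_0(\tau_k)/x$. Taking $g=h_0/x$ in (S8) gives $\sigma_\alpha\ge x$. Finally, the bounded functions $\omega(Nu)\omega(Nv)$ converge weakly to one as $N\to\infty$. By the identity in (S9), the variance of $F_N$ tends to one. ∎

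#### S2.5 Proof of Theorem 4

Lemma 2 applies with $L=\kappa^{-2}$, whatever $F$ is. In this proof $c_k=G^{-1}(\tau_k)$ and $A=v^*(F)^{1/2}+1$. By (2.5) and (S4), $\max_k|G(\hat c_k)-\tau_k|=o_P(\kappa^5)$. Hence (S2)–(S4) give
$$\Psi_{kj}(\mu_j+u)=\xi_j(c_k)-uG'(c_k)+o_P(\kappa),\tag{S10}$$
uniformly in $k$, $|u|\le A$ and all real and pseudo-predictors. This remains true with $c_k$ replaced by any $c$ such that $|G(c)-\tau_k|\le\kappa^5$, and every real $c$ is of this kind for some $k$. All assertions below hold with probability tending to one.

*Step 1: relevant predictors.* Hoeffding's inequality gives
$$\max_{j\in\mathcal Q,\,k}|\xi_j(c_k)|=O_P[\{\log(2qK)/\log p\}^{1/2}]=o_P(\kappa).$$
By (S10), no true value $\mu_j$, $j\in\mathcal Q$, is vetoed. Thus $\min_{\mathcal Q}U_j\ge\beta_n$.

*Step 2: an upper bound for $\hat t$.* Suppose $\mu_j=0$ and a value $t$ with $0<|t|\le A$ passes the one-sided rule at margin $3\kappa$. By (S10),
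$${\rm sign}(t)\xi_j(c)\ge|t|G'(c)-4\kappa\qquad\text{for all }c.$$
Integrate against $\psi'(c)\,dc$ for a fixed $\psi$ admissible for $v^*$. We obtain
$$|t|E\psi'(e_1)\le\Big|\frac1{n\lambda}\sum_iz_{ij}\{\psi(e_i)-E\psi(e_1)\}\Big|+4\kappa\int|\psi'|.\tag{S11}$$
Here $E\psi'(e_1)\to1$ and ${\rm var}\,\psi(e_1)\to{\rm var}\,\psi(\varepsilon_1)$. Applying (S1) to all $2p$ columns and optimizing over $\psi$ gives $|t|\le v^*(F)^{1/2}+o_P(1)$.

If a value with $|t|>A$ passed either rule, monotonicity of $\Psi_{kj}$ would make ${\rm sign}(t)A$ pass the one-sided rule. This has just been excluded. Hence $\hat t\le v^*(F)^{1/2}+o_P(1)$, and only $|t|\le A$ need be considered when $\mu_j=0$.

For the two-sided rule we have $|\xi_j(c)-tG'(c)|\le4\kappa$, so (S11) holds without monotonicity of $\psi$. By Huber and Ronchetti (2009, Theorem 4.2), for every $F$ the information $I(F)$ is the supremum of $\{E\psi'(\varepsilon_1)\}^2/E\psi^2(\varepsilon_1)$ over continuously differentiable, compactly supported $\psi$ with $E\psi^2(\varepsilon_1)>0$. Therefore $\hat t\le I(F)^{-1/2}+o_P(1)$ for this rule.

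Steps 1 and 2 give $\mathcal Q\subset\hat{\mathcal Q}$. To exclude false positives, let $u_n$ be the largest $u\in[0,A]$ for which some $g\in\mathcal G$ satisfies, for all $k$,
$$g(\tau_k)-uG'(c_k)\ge-2\kappa\quad\text{(one-sided)},\qquad|g(\tau_k)-uG'(c_k)|\le2\kappa\quad\text{(two-sided)}.$$
The maximum is attained by compactness. Linear interpolation does not increase $\int g'^2$, so it is attained by a $g_n$ that is linear between the levels. Thus $|g_n'|\le(K+1)^{1/2}$. We show that $\max_{j\notin\mathcal Q}U_j\le u_n\le\hat t$.

*Step 3: irrelevant predictors.* The $c_k$ cut the line into $K+1$ cells of equal $G$-probability. Let $\zeta_i$ be $(K+1)^{1/2}$ times the centered vector of cell indicators of $e_i$. Then ${\rm cov}(\zeta_i)$ is at most the identity and $\|\zeta_i\|\le K^{1/2}$. The linear interpolant $g$ of the values $\xi_j(c_k)$ at the $\tau_k$, with zero end values, satisfies
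$$\int g'^2=\Big\|\frac1{n\lambda}\sum_iz_{ij}\zeta_i\Big\|^2.$$
Apply (S1) with $x=1+\kappa/2$ on a $\kappa/4$-net of the unit sphere. The probability that one of these norms exceeds $1+\kappa$ is at most
$$p\,(12/\kappa)^{K+1}p^{-1-\kappa+o(\kappa)}\to0,$$
because $K^{1/2}\lambda=o(\kappa)$ and $\kappa^7\log p\to\infty$. So each vector $(\xi_j(c_k))_k$ is coordinatewise within $\kappa/2$ of the values of a member of $\mathcal G$. By (S10) and the symmetry of $\mathcal G$, any $t$ passing at margin $\kappa$ for $j\notin\mathcal Q$ has $|t|\le u_n$.

*Step 4: a pseudo-predictor reaches $u_n$.* Put $b_i=-(1-\kappa)g_n'\{G(e_i)\}$. The $G(e_i)$ are uniform, so Chebyshev's inequality gives, uniformly in $k$,
$$\frac1n\sum_ib_i^2\le(1-\kappa)^2+o_P(\kappa),\qquad\frac1n\sum_ib_i[\tau_k-1\{e_i\le c_k\}]=(1-\kappa)g_n(\tau_k)+o_P(\kappa).$$
Condition on the $e_i$. Call a sign vector $z$ *good* if its process $\xi$ satisfies $\max_k|\xi(c_k)-g_n(\tau_k)|\le3\kappa/4$.

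Let $\tilde P$ make the signs independent with means $\lambda b_i$, which are uniformly $o(\kappa)$. Under $\tilde P$, the mean of $\xi(c_k)$ is the second average above, and its variance is at most $1/(2\log p)$. Since $K/\log p=o(\kappa^2)$ and $|g_n|\le1/2$, we have $\tilde P(\text{good})\to1$.

By $\log(1+x)\le x-x^2/2+x^3/3$, the log likelihood ratio of $\tilde P$ to fair signs satisfies
$$\sum_i\log(1+\lambda b_iz_i)\le\{1+o(\kappa)\}\frac{\lambda^2}2\sum_ib_i^2+O_{\tilde P}\{(\log p)^{1/2}\}.$$
This is at most $(1-\kappa)\log p$ with $\tilde P$-probability tending to one. A fair sign vector is therefore good with probability at least $p^{\kappa-1}/2$. The probability that none of the $p$ pseudo-predictors is good is at most $\exp(-p^\kappa/2)\to0$. By (S10), for a good one the value $u_n$ passes at margin $3\kappa$. Hence $\hat t\ge u_n$. ∎

#### S2.6 Proof of Proposition 1

Fix $k$ with $V_{kk}^{1/2}>\beta$. Write a parameter vector as $(c_k,0,\dots,0)^{\rm T}+\delta$, and put $\vartheta_0=\mu_0=0$ and $z_{i0}=1$. The residuals are $\varepsilon_i-c_k-x_i$, where $x_i=X_i^{\rm T}(\delta-\vartheta)$. Let $\dot\ell_i$ be any subgradients of $\ell_k$ at these residuals. We claim that
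$$H_j(\delta):=\frac1{n\lambda}\sum_iX_{ij}\dot\ell_i=m_k(Z_{kj}+\mu_j-\delta_j/\lambda)+o_P(1),\tag{S12}$$
uniformly over $0\le j\le p$ and $\delta$ with at most $s$ non-zero slopes and $\|\delta\|_2\le As^{1/2}\lambda$.

For such $\delta$, $\max_i|x_i|=O(s\lambda)$ and $n^{-1}\sum_ix_i^2=O(s\lambda^2)$. Taylor's formula and near orthogonality give the mean in (S12) up to $O(s\lambda)$. A $1/n$-net in the $L_1$ norm has $\exp\{O(s\log p)\}$ points. Each $\dot\ell_i$ lies between the values of $\psi_k$ at the residual of the nearest net point shifted by $\pm2M/n$. These values differ from $\psi_k(\varepsilon_i-c_k)$ by bounded terms of variance $O(s\lambda)$. Bernstein's inequality, used separately for each sign of $X_{ij}$, bounds the fluctuation by $O_P(s\lambda^{1/2})=o_P(1)$. This proves (S12).

Suppose a fit $\hat\delta$ with at most $s$ non-zero slopes has $\|\hat\delta\|_2>As^{1/2}\lambda$. Shrink it to a vector $\delta$ of that norm. The penalty does not increase, so the loss at $\hat\delta$ is at most the loss at $\delta$. The subgradient inequality gives $\sum_j\delta_jH_j(\delta)\ge0$. By (S12) this sum is at most $C\|\delta\|_1-m_k\|\delta\|_2^2/\lambda$, which is negative for large $A$. Thus (S12) applies to both fits of voter $k$.

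Let $\Lambda\lambda$ be the tuning parameter and fix $t\in(\beta,V_{kk}^{1/2})$. Assumption 3 holds here. By Theorem 1(iii) for voter $k$ alone and Lemma 4, more than $s$ irrelevant predictors have $|Z_{kj}|>t$. One of them is absent from the Lasso fit, and its optimality condition $|H_j|\le\Lambda$ gives $\Lambda\ge m_kt-o_P(1)$.

Now fix one $j\in\mathcal Q$, so that $Z_{kj}=o_P(1)$. If a fit gives $j$ weight one and $\hat\delta_j\ne0$, then
$$\Lambda={\rm sign}(\hat\delta_j)H_j(\hat\delta)\le m_k\beta+o_P(1),$$
a contradiction. So $j$ is absent from the Lasso fit, receives weight one, and is absent from the weighted fit. Only voters with $V_{kk}^{1/2}\le\beta$ can support $j$, and there are fewer than $\alpha$ of them. ∎

#### S2.7 Proof of Proposition 2

Let $b=\beta\lambda$ and $\chi=f^{1/2}$. Then $\chi$ is locally absolutely continuous, $\int\chi'^2=I(F)/4$, and $\chi'=0$ almost everywhere on $\{\chi=0\}$. The Kullback–Leibler divergence between shifts of $f$ can be infinite, so we construct another reference density.

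For small $r>0$ put
$$d(y)=\int_{y-Mb}^{y+Mb}|\chi'|,\qquad\mathcal D=\{d>r\chi\},\qquad\pi=f+d^21_{\mathcal D}.$$
As $b\to0$, $d\to0$ uniformly and $d/(2Mb)\to|\chi'|$ in $L_2$. Dominated convergence gives $\int_{\mathcal D}d^2=o(b^2)$.

For $|u|\le Mb$ and $f_u=f(\cdot-u)$ we have $|f_u^{1/2}-\chi|\le d$, and
$${\rm KL}\Big(f_u\,\Big\|\,\pi\big/\textstyle\int\pi\Big)\le\displaystyle\int\{f_u\log(f_u/\pi)-f_u+\pi\}.$$
Off $\mathcal D$ the integrand is at most $(2+Cr)(f_u^{1/2}-\chi)^2$. On $\mathcal D$ we have $f_u\le2\pi$, so the integrand is at most $\pi\le(1+r^{-2})d^2$. Since $\int(f_u^{1/2}-\chi)^2\le u^2I(F)/4$, the divergence is at most $(1+Cr)u^2I(F)/2+o(b^2)$.

Fix $q-1$ coefficients equal to $b$, and place the last uniformly among the remaining $p-q+1\ge p/2$ positions. Summing the bound over $u=bX_{ij}$, $i\le n$, shows that the mutual information between this position and the data is at most $\{(1+Cr)\beta^2I(F)+o(1)\}\log p$. Apply Fano's inequality and let $r\to0$. ∎

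## References

Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. *Proceedings of the 25th International Conference on Machine Learning*, 33–40.

Belloni, A., V. Chernozhukov, and K. Kato (2015). Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. *Biometrika 102*, 77–94.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics 24*, 295–300.

Bradic, J., J. Fan, and W. Wang (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *Journal of the Royal Statistical Society, Series B 73*, 325–349.

Chang, J., Y. Jiang, L. Yang, and W.-X. Zhou (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

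Dai, G., U. U. Müller, and R. J. Carroll. Penalized regression with multiple loss functions and variable selection by voting. *Statistica Sinica*, doi:10.5705/ss.202022.0391.

Feng, O. Y., Y.-C. Kao, M. Xu, and R. J. Samworth (2026). Optimal convex M-estimation via score matching. *Annals of Statistics*; arXiv:2403.16688.

Finkelstein, H. (1971). The law of the iterated logarithm for empirical distributions. *Annals of Mathematical Statistics 42*, 607–615.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics 36*, 369–401.

Huber, P. J. and E. M. Ronchetti (2009). *Robust Statistics* (2nd ed.). Wiley.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Meinshausen, N. and P. Bühlmann (2010). Stability selection. *Journal of the Royal Statistical Society, Series B 72*, 417–473.

Tu, J., S. Wu, Y. Zhang, and W.-X. Zhou (2026). Generalized rank regression. arXiv:2605.23318.

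Wu, Y., D. D. Boos, and L. A. Stefanski (2007). Controlling variable selection by the addition of pseudovariables. *Journal of the American Statistical Association 102*, 235–243.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*, 217–242.

Zou, H. and M. Yuan (2008). Composite quantile regression and the oracle model selection theory. *Annals of Statistics 36*, 1108–1126.
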